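# Confidence in Causal Discovery with Linear Causal Models and No Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence regions for causal effects under an unknown graph typically rest on a Gaussian likelihood or on moment conditions. We remove both for linear structural equation models with independent errors. Variances are replaced by a robust scale, which exists for every distribution without dominant atoms and equals the standard deviation in the Gaussian case. We show that the covariance matrix of the Gaussian model with the same coefficients and scales is a Lipschitz function of the observed distribution. The constant depends only on the number $d$ of variables and on how well the scales are determined. This transfers Gaussian rates to non-Gaussian errors under any restriction on coefficients and scales. For acyclic models whose errors share one scale, no further condition on the errors is needed. Our region has finite-sample coverage, and for $n\ge Cd^4$ observations its standardized diameter is at most of order $d\min\{n^{-1/4},(\Delta\sqrt n)^{-1}\}$, where $\Delta$ is the unknown non-Gaussianity of the treatment's error. This is optimal in $n$ and in small $\Delta$. With equal variances in place of equal scales, uniformly shrinking regions do not exist. We do not give an efficient algorithm.

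## 1 Introduction

Under faithfulness alone, observational data do not yield uniformly consistent inference about causal effects (Robins et al., 2003). For linear models, two further assumptions are known to identify the graph: equal error variances (Peters and Bühlmann, 2014) and non-Gaussian errors (Shimizu et al., 2006). Strieder et al. (2021) turned the first into confidence regions that reflect uncertainty about the graph. Their model allows any error distribution, but their guarantees require Gaussian errors, and they explore the non-Gaussian case only by simulation.

The extensions to larger systems by Strieder and Drton (2023, 2024) remain Gaussian, as do the bounds on interval length of Zhao (2026), who finds the rate $n^{-1/4}$ in a four-variable model with known variances. Guarantees for graph recovery allow light-tailed errors but need a minimum edge strength (Chen et al., 2019; Gao et al., 2022). Wang et al. (2023) give asymptotically valid sets for causal orderings. Non-Gaussianity alone cannot give uniform guarantees, because identifiability degenerates near the normal law (Sokol et al., 2014). This leaves a basic question: are informative confidence statements possible when nothing is known about the shape or the tails of the errors?

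With variances they are not (Proposition 1). We show that they are once variances are replaced by a robust scale. Throughout, the errors are independent, and two independent copies of an error must coincide with probability less than $3^{-1/2}$. There are two main results.

The first is a reduction to the Gaussian case (Theorems 2 and 3). Take any restriction on coefficients and scales, and any real target. At every parameter, our region is at most twice as long as a lower bound for all valid Gaussian procedures that use fewer observations by a factor of order $d^3/\kappa^2$. Here $\kappa>0$ measures how well the true scales are determined. It need not be known, and it is an absolute constant for Gaussian or Cauchy errors.

The second result concerns acyclic models with a common error scale (Theorems 4 and 5). This class contains the Gaussian equal-variance models, the models with identically distributed errors, and models whose errors all have different shapes. For $n\ge Cd^4$, the region shrinks at the optimal rate $n^{-1/4}$, relative to a standardization of the outcome, *uniformly over all coefficients and all error distributions*. Neither $\kappa$ nor a minimum edge strength enters. The same region shrinks at rate $n^{-1/2}$ whenever the treatment's error is non-Gaussian.

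Both results follow from the bivariate case. If two models compete for the same data, then any error of the first and any error of the second form a pair that is fitted by both causal directions. We prove that the two standardized slopes of such a pair nearly agree unless their product is nearly one (Theorem 1).

The proof adapts the differencing and doubling arguments used for the stability of Bernstein's theorem by Klebanov and Yanushkyavichyus; see Mahvari and Kramer (2023), and Gabovich (1981) for general linear forms. Those results deduce approximate normality for fixed linear forms. We need a conclusion about the coefficients that remains uniform when the forms degenerate and the errors are far from normal. Symmetrized scatter matrices (Oja et al., 2006; Nordhausen and Tyler, 2015) also mimic a covariance matrix, but in general the scale they assign to one error depends on the other errors.

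## 2 Background

We first fix the model and explain why variances must be given up. We then introduce the scale and the confidence region. The letters $c,C$ denote positive absolute constants whose values may change, and $C_\alpha$ depends only on the level $\alpha$. Throughout, $Z$ is an auxiliary standard normal variable.

### 2.1 Structural Equation Models and Total Causal Effect

We observe independent copies $X^{(1)},\dots,X^{(n)}$ of a vector in $\mathbb R^d$ that solves
$$X=BX+\epsilon ,$$
where $I-B$ is invertible and $\epsilon_1,\dots,\epsilon_d$ are independent. Write $A=(I-B)^{-1}$ and let $A_j$ be its $j$th row. The total effect of $X_i$ on $X_j$ is $\mathcal C(i\to j)=A_{ji}$. The matrix $B$ is *acyclic* if some relabeling of the variables makes it strictly lower triangular.

### 2.2 Equal Variances

The following is an instance of the phenomenon of Bahadur and Savage (1956).

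**Proposition 1.** *Let $d=2$. Suppose a region for $\mathcal C(1\to2)$ has coverage at least $1-\alpha$ in all acyclic models with centered errors of equal variance. Let $X_1=\epsilon_1$ and $X_2=\beta X_1+\epsilon_2$ with standard normal errors. Then, for every $n$ and $\beta$, the region contains both $0$ and $\beta$ with probability at least $1-2\alpha$.*

*Proof.* The same distribution arises from the reversed graph, with Gaussian errors of variances $1/(1+\beta^2)$ and $1+\beta^2$. Equalize these variances by adding to the first error an independent symmetric variable that equals $\pm m$ with probability of order $m^{-2}$ and is zero otherwise. The resulting model has effect zero. As $m\to\infty$, it converges in total variation to the given one. ∎

### 2.3 Robust Scale

Put $\lambda=3^{-1/2}$. For a random variable $\xi$ with independent copy $\xi'$, define $s(\xi)$ as the solution $s>0$ of
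$$\mathbb E\exp\{-(\xi-\xi')^2/(2s^2)\}=\lambda .$$
This is an M-scale of pairwise differences, as in Croux et al. (1994). It exists, and is unique, exactly when $\mathbb P(\xi=\xi')<\lambda$. It satisfies $s(a\xi+b)=|a|s(\xi)$ and equals the standard deviation for normal $\xi$.

A *model* $Q$ consists of $B$ and $d$ error distributions whose scales $\sigma_k=s(\epsilon_k)$ exist. We write $P_Q$ for the law of $X$, put $\theta(Q)=(B,\sigma_1,\dots,\sigma_d)$, and define
$$\Sigma_\theta=A\,\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)\,A^T .$$
Thus $N(0,\Sigma_\theta)$ results from replacing each error by a Gaussian one of the same scale. We call $Q$ *homoscedastic* if $B$ is acyclic and $\sigma_1=\dots=\sigma_d$.

Let $\mathcal F$ be the set of characteristic functions with values in $[0,1]$. These functions are even. For $f\in\mathcal F$, put
$$L_f(t)=\mathbb E f(tZ),\qquad \Delta(f)=\mathbb E\,|f(Z)-e^{-Z^2}|\le 1 .$$
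The function $f_k(t)=|\mathbb E e^{\mathrm it\epsilon_k/\sigma_k}|^2$ lies in $\mathcal F$ and satisfies $L_{f_k}(1)=\lambda$. Define
$$\kappa(Q)=\min_k\{L_{f_k}(1)-L_{f_k}(2)\},\qquad \Delta_k(Q)=\Delta(f_k).$$
We always have $\kappa(Q)>0$. By Cramér's decomposition theorem, $\Delta_k(Q)=0$ exactly when $\epsilon_k$ is Gaussian.

### 2.4 Inversion of Tests

For laws on $\mathbb R^d$ with characteristic functions $\varphi_P,\varphi_{P'}$, let
$$\rho(P,P')=\sup_{u\in\mathbb R^d}\big(\mathbb E|\varphi_P(Zu)-\varphi_{P'}(Zu)|^2\big)^{1/2}.$$
This metric is at most twice the total variation distance. Let $P_n$ be the empirical law. With independent random signs $\xi_m$, define the statistics
$$W_n=\mathbb E_\xi\sup_u\Big(\mathbb E_Z\Big|\frac1n\sum_{m=1}^n\xi_me^{\mathrm iZu^TX^{(m)}}\Big|^2\Big)^{1/2},\qquad r_n=2W_n+3\sqrt{\frac{\log(1/\alpha)}n}.$$

**Lemma 1.** *For every sampling law $P$, the event $\mathcal E=\{\rho(P_n,P)\le r_n\}$ has probability at least $1-\alpha$. For all data, $r_n\le C_\alpha\sqrt{d/n}$.*

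*Proof.* By symmetrization, $\rho(P_n,P)-2W_n$ has nonpositive mean. Changing one observation changes it by at most $3\sqrt2/n$, because $\mathbb E|e^{\mathrm iZa}-e^{\mathrm iZb}|^2\le2$. McDiarmid's inequality gives the first claim.

The function $e^{-t^2/2}$ is a mixture of indicators of symmetric intervals. Hence
$$W_n^2\le\frac1n+\frac2{n^2}\,\mathbb E_\xi\max_{h\in H}\Big|\sum_{m<m'}\xi_m\xi_{m'}h_{mm'}\Big|,$$
where $H$ consists of the arrays $h_{mm'}=\mathbf 1\{|u^T(X^{(m)}-X^{(m')})|\le1\}$. Let $N(t)$ be the Euclidean covering number of $H$. Chaining for Rademacher chaos (de la Peña and Giné, 1999, Section 5.1) bounds the expectation by $n+C\int_0^n\log N(t)\,dt$. Slabs have VC dimension $O(d)$, so $N(t)\le(Cn/t)^{Cd}$ for $t\le n$ (Haussler, 1995). Therefore $W_n^2\le Cd/n$. ∎

Let $\Theta$ be any nonempty set of parameters and $T:\Theta\to\mathbb R$ a target. Let $\mathcal Q$ contain *all* models with $\theta(Q)\in\Theta$. Inverting a minimum distance test (cf. Donoho and Liu, 1988) gives the region
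$$\mathcal R_n=\Big\{T(\theta(Q')):\ Q'\in\mathcal Q,\ \ \rho(P_n,P_{Q'})\le\inf_{Q\in\mathcal Q}\rho(P_n,P_Q)+2r_n\Big\}.$$
We call the models $Q'$ appearing here *accepted*. On $\mathcal E$, a true model in $\mathcal Q$ is accepted, so coverage is at least $1-\alpha$ for every $n$. Also on $\mathcal E$, the triangle inequality gives
$$\rho(P_Q,P_{Q'})\le2\rho(P,P_Q)+4r_n\qquad\text{for all }Q\in\mathcal Q\text{ and all accepted }Q'. \tag{1}$$
The remaining task is to show that models that are close in $\rho$ have similar targets.

## 3 Bivariate Case

Consider the two causal directions for a pair $(Y_1,Y_2)$. In the first, $Y_2-aY_1$ is independent of $Y_1$. In the second, $Y_1-bY_2$ is independent of $Y_2$. The squared moduli of the joint characteristic functions have the forms $f(x+ay)w(y)$ and $g(y+bx)z(x)$, with $f,g,w,z\in\mathcal F$. This section determines what follows when the two are close.

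### 3.1 Characteristic Functions

Without tail conditions, empirical characteristic functions do not converge uniformly at any fixed rate. This is why $\rho$ averages along rays, and we keep that average in the notation.

Fix one variable $U$, uniform on $[0,1]$, and write $f\langle x\rangle=f(Ux)$. For random quantities, $V=V'+O(e)$ means $\mathbb E|V-V'|\le Ce$. The variable $|Z|$ is distributed as $U$ times an independent $\chi_3$ variable. So a relation between even functions of $Ux$ that holds for all $x$, with error $O(e(1+|x|)^2)$, also holds with $Z$ in place of $Ux$ and error $O(e)$. We put $D_f=1-L_f$ and $\psi_f=-\log f$.

**Lemma 2.** *Let $f\in\mathcal F$.*

*(a) $L_f(t)$ is nonincreasing and convex in $t^2$, and $|tL_f'(t)|\le1$. In particular, $\min(1,u^2)D_f(t)\le D_f(ut)\le\max(1,u^2)D_f(t)$.*

*(b) $1-f(t)\le CD_f(t)$ and $cD_f(t)\le\mathbb E[1-f\langle t\rangle]$.*

*(c) If $L_f(1)\ge0.55$, then $f\ge1/11$ on $[-1/2,1/2]$.*

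*Proof.* If $Y$ has characteristic function $f$, then $L_f(t)=\mathbb Ee^{-t^2Y^2/2}$, which gives (a). For (b), both $1-e^{-y^2/2}$ and $1-\sin(y)/y$ are of order $\min(1,y^2)$, while $1-\cos y\le2\min(1,y^2)$. For (c), take expectations in
$$1-\cos(tY)\le2\min(1,Y^2/16)\le\frac{2(1-e^{-Y^2/2})}{1-e^{-8}},\qquad|t|\le\tfrac12.\qquad∎$$

### 3.2 Approximate Functional Equations

Suppose a sum of four functions of four linear forms in $(x,y)$ is $O(\delta)$ on a square around the origin. Taking differences along vectors in the kernels of three of the forms removes three terms. What remains is a third difference of the fourth function, which is therefore $O(\delta)$.

The next lemma exploits this classical device when one of the three steps is short. Write
$$\psi[x,h]=\psi\langle x+h\rangle-\psi\langle x\rangle-\psi\langle h\rangle .$$

**Lemma 3.** *Let $0<\mu\le1$, and let $\psi$ be continuous and even on $[-3r,3r]$ with $\psi(0)=0$. Suppose the third differences at the origin satisfy*
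$$\psi[x+x',h]-\psi[x,h]-\psi[x',h]=O(\delta)\qquad(|x|,|x'|\le r,\ |h|\le\mu r).$$
*Then there is a number $v$ such that, with constants depending on $r$,*
$$\psi\langle x\rangle-\psi\langle x'\rangle=vU^2(x^2-x'^2)+O\big(\delta+\delta|x-x'|/\mu\big)\qquad(|x|,|x'|\le r).\tag{2}$$

*Proof.* We use a local form of the theorem of Hyers (1941). Let $\Phi:[-l,l]\to L^1$ be bounded and additive up to error $e$, with $\Phi(0)=0$. Then $\|\Phi(x)-(x/l)\Phi(l)\|\le4e$. To see this, subtract a linear map so that $\Phi(l)=0$, and let $m=\sup_{[0,l/2]}\|\Phi\|$. On $[l/2,l]$ we have $\|\Phi\|\le m+e$, so doubling gives $2m\le m+2e$. Passing to negative arguments adds at most $e$.

A third difference is symmetric in its three steps. We may therefore apply this fact to $x\mapsto\psi[x,h]$ and then to $h\mapsto\psi[r,h]$. This gives $\psi[x,h]=2Vxh+O(\delta)$ for a bounded random variable $V=V(U)$. Taking $x=-h$ shows that $\psi\langle h\rangle=Vh^2+O(\delta)$. Hence
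$$\psi\langle x+h\rangle-\psi\langle x\rangle=V\{(x+h)^2-x^2\}+O(\delta).$$
Summing at most $1+|x-x'|/(\mu r)$ such steps proves (2) with $V$ in place of $vU^2$.

Let $U'$ be an independent copy of $U$. Both $V(U)r^2U'^2$ and $V(U')r^2U^2$ equal $\psi(rUU')+O(\delta/\mu)$. Averaging over $U'$ gives $V=vU^2+O(\delta/\mu)$ with $v=3\mathbb EV$. This substitution preserves (2). ∎

**Lemma 4.** *Let $\gamma^2+\tau^2=1$ with $0<\tau\le\gamma$. Suppose $f_1,f_2,g_1,g_2\in\mathcal F$ are at least $c_0>0$ on $[-c_0,c_0]$, and*
$$f_1\langle x\rangle f_2\langle y\rangle=g_1\langle\gamma x+\tau y\rangle\,g_2\langle\gamma y-\tau x\rangle+O(\delta)\qquad\text{for all }x,y.\tag{3}$$
*Then there is $v\ge0$ such that each of the four functions $f$ satisfies, with constants depending on $c_0$,*
$$f\langle t\rangle=e^{-vU^2t^2}+O\big(\delta(1+|t|)(1+|t|/\tau)\big)\qquad\text{for all }t.$$

*Proof.* By evenness and changes of coordinates, the four functions play symmetric roles.

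*Near the origin.* On a fixed square we may take logarithms in (3). For each function, differencing leaves steps proportional to $1,\gamma,\tau$. Lemma 3 therefore applies with $\mu=\tau$ and some $r=r(c_0)$, and gives four numbers $v_f$.

The mixed difference in $x$ and $y$ gives
$$\psi_{g_1}[\gamma x,\tau y]+\psi_{g_2}[\gamma y,-\tau x]=O(\delta).$$
At $x=y=r/2$, (2) turns this into $v_{g_1}-v_{g_2}=O(\delta/\tau)$. Restricting to the axes then shows that all four numbers agree up to $O(\delta/\tau)$. They are at least $-C\delta/\tau$ because $\psi_f\ge0$. A change of $O(\delta/\tau)$ preserves (2), so one $v\ge0$ serves all four functions.

*Up to $r/(3\tau)$.* Let $0\le y\le r/2$ and $0\le x\le r/(2\tau)$. Use (3) at $(x,y)$, $(x,0)$ and $(0,y)$, and divide by $g_2\langle\gamma y-\tau x\rangle\ge c_0$. This gives
$$g_1\langle\gamma x+\tau y\rangle=g_1\langle\gamma x\rangle e^{-H}+O(\delta),$$
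where, by (2),
$$\begin{aligned}H&=\psi_{g_2}\langle\tau x\rangle+\psi_{g_1}\langle\tau y\rangle+\psi_{g_2}\langle\gamma y\rangle-\psi_{g_2}\langle\gamma y-\tau x\rangle\\&=vU^2\{(\gamma x+\tau y)^2-(\gamma x)^2\}+O(\delta(1+x)).\end{aligned}$$
Both $H$ and its quadratic approximation are bounded below, so exponentiation preserves the error.

Let $e(t)$ be the largest of the four quantities $\mathbb E|f\langle t\rangle-e^{-vU^2t^2}|$. We have shown that
$$e(t+h)\le e(t)+C\delta(1+t)\qquad\text{for }0\le t\le r/(3\tau),\ \ 0\le h\le\tau r/2 .$$
Summing from $e(0)=0$ proves the claim in this range.

*Beyond $r/(3\tau)$.* Restricting (3) to the axes of either frame gives $e(t)\le e(\gamma t)+e(\tau t)+C\delta$. Split in this way until all arguments are at most $r/(3\tau)$. The final arguments $t_m$ exceed $r/3$ and satisfy $\sum t_m^2=t^2$. Thus there are at most $9t^2/r^2$ splits, and $e(t_m)\le C\delta t_m^2/\tau$. It follows that $e(t)\le C\delta t^2/\tau$. ∎

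### 3.3 Comparison of the Two Directions

For standardized variables with finite variance, the two regression slopes agree because covariance is symmetric. The following theorem is a stable substitute that needs no moments.

**Theorem 1.** *Let $f,g,w,z\in\mathcal F$ with $L_f(1)=L_g(1)=\lambda$, let $a,b\in\mathbb R$, and let $0<\delta\le c$. Suppose*
$$\mathbb E\big|f\langle x+ay\rangle w\langle y\rangle-g\langle y+bx\rangle z\langle x\rangle\big|\le\delta\qquad\text{for all }x,y.\tag{4}$$
*Then at least one of the following holds.*

*(A) $|a-b|\le C\delta$. If $ab\le1/2$, then also $(|a|+|b|)(\Delta(f)+\Delta(g))\le C\delta$.*

*(B) $|1-ab|+|L_f(a)-\lambda|+|L_g(b)-\lambda|\le C\delta$.*

*Proof.* Put $p=ab$ and $q=1-p$, and let $\approx$ denote equality up to $O(\delta)$. Restricting (4) to three lines gives
$$f\langle x\rangle\approx g\langle bx\rangle z\langle x\rangle,\qquad g\langle y\rangle\approx f\langle ay\rangle w\langle y\rangle,\qquad z\langle x\rangle\approx f\langle qx\rangle w\langle bx\rangle.\tag{5}$$
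All factors lie in $[0,1]$, so
$$f\langle x\rangle\le f\langle px\rangle z\langle x\rangle+O(\delta)\le f\langle px\rangle f\langle qx\rangle+O(\delta).\tag{6}$$

*Step 1: reductions.* Suppose $|p|>2$, so that $|q|>1$. By (6),
$$\lambda-C\delta\le\mathbb E f(pZ)f(qZ)\le L_f(p)\le\lambda .$$
Lemma 2(c) then applies to $f(p\,\cdot)$, and
$$C\delta\ge\mathbb E f(pZ)\{1-f(qZ)\}\ge cD_f(1/2)\ge c(1-\lambda)/4 .$$
This is impossible for small $\delta$. Hence $|p|\le2$.

If $|q|\le1/2$, then $f(p\,\cdot)\ge1/11$ on $[-1/3,1/3]$. By (6) and Lemma 2,
$$cD_z(1)\le\mathbb E f(pZ)\{1-z(Z)\}\le L_f(p)-L_f(1)+C\delta\le C(|q|+\delta).$$
The symmetric argument applies to $w$, so
$$D_z(1)+D_w(1)\le C(|q|+\delta).\tag{7}$$
For $|q|>1/2$ this bound is trivial. Of the normalization, its proof uses only $L_f(1),L_g(1)\ge0.55$.

Let $K$ be a large absolute constant, and take $\delta<1/K$. The constants in Steps 2 to 4 will not depend on $K$. If $|q|\le K\delta$, then (5) and (7) give (B). If $\max(|a|,|b|)\le K\delta$, then (A) holds. Otherwise, by symmetry and a change of sign, we may assume
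$$a\ge|b|,\qquad\min(a,|q|)>K\delta .$$

If $a>2$, we *rescale*: we replace $(f,z,a,b)$ by $(f(a\,\cdot),z(a\,\cdot),1,p)$. This preserves (4), $p$ and $q$. By (5) and monotonicity, the new $L_f(1)$ lies in $[\lambda-C\delta,\lambda]$. Step 3 will show that this case cannot occur.

In either case we now have $0<a\le2$, $|b|\le2\min(a,1)$ and $L_f(1),L_g(1)=\lambda+O(\delta)$, and (5) to (7) hold. Moreover $\max(a,|q|)\ge1/2$, and
$$\mu:=\min(a,|q|,1)>K\delta .$$

*Step 2: $0<p<1$ and $b\asymp a$.* By (5), all four functions have $L(1)\ge0.55$. Thus, on a fixed square,
$$\psi_f\langle x+ay\rangle+\psi_w\langle y\rangle\approx\psi_g\langle y+bx\rangle+\psi_z\langle x\rangle.\tag{8}$$
Differencing along $(1,0)$, $(0,1)$ and $(1,-b)$ leaves $\psi_f$ with steps proportional to $1,a,q$. So $\psi_f$ satisfies (2) with this $\mu$, an absolute constant $r$, and some $v_f$. Since $c\le\mathbb E\psi_f\langle r\rangle\le\log11$ and $\delta/\mu<1/K$, we have $v_f\asymp1$.

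Suppose $p\ge1/2$. Then $a,b\in[1/4,2]$ and $\mu\asymp|q|$. At $x=r/2$, (2) gives
$$\psi_f\langle x\rangle-\psi_f\langle px\rangle\approx v_f\,q(1+p)\,x^2U^2 .$$
By (6), the left side has mean at least $-C\delta$. Since $|q|>K\delta$, it follows that $q>0$.

Suppose $p<1/2$. Then $\mu\asymp a$. The mixed difference of (8) at $x=y=r/4$ gives
$$2v_fa\,x^2U^2\approx\psi_f[x,ay]\approx\psi_g[y,bx].$$
In particular $b\ne0$. Differencing (8) also leaves $\psi_g$ with steps proportional to $1,q,b$. Lemma 3 therefore applies to $\psi_g$ with $\mu\asymp|b|$, and $\psi_g[y,bx]\approx2v_gb\,x^2U^2$. By (2), $v_g=v_*+O(\delta/|b|)$, where $v_*=3r^{-2}\mathbb E\psi_g\langle r\rangle\asymp1$. Hence $v_fa=v_*b+O(\delta)$, so $b$ is positive and of the order of $a$.

*Step 3: reduction to a rotation.* Put $\nu=\sqrt{b/a}\asymp1$, so that $a=\sqrt p/\nu$ and $b=\nu\sqrt p$. Define
$$\tilde w(t)=w(\nu t/\sqrt q),\qquad\tilde g(t)=g(\nu t),\qquad\tilde z(t)=z(t/\sqrt q).$$
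A linear substitution in (4) gives
$$f\langle x\rangle\tilde w\langle y\rangle\approx\tilde g\langle\sqrt p\,x+\sqrt q\,y\rangle\,\tilde z\langle\sqrt q\,x-\sqrt p\,y\rangle .$$
Up to signs and relabeling, this is (3) with $\tau=\min(\sqrt p,\sqrt q)\ge cK\delta$.

The four functions are bounded below on a fixed interval. Lemma 2(c) shows this for $f$ and $\tilde g$, and also for $\tilde w$ and $\tilde z$ unless $q$ is small. For small $q$, Lemma 2(a,b) and (7) bound $1-\tilde w(t)$ and $1-\tilde z(t)$ by $C\max(q,t^2)$.

Lemma 4 now provides $v\ge0$ with
$$\lambda=(1+2v)^{-1/2}+O(\delta/\tau)=(1+2v/\nu^2)^{-1/2}+O(\delta/\tau).$$
Together with the approximations of $f$ and $\tilde g$ in that lemma, this yields
$$|v-1|+|\nu-1|+\Delta(f)+\Delta(g)\le C\delta/\tau .\tag{9}$$
It also yields $L_f(1/2)=\sqrt{2/3}+O(1/K)>\lambda$. Had we rescaled, $L_f$ would equal $\lambda$ at a point of $(0,1/2)$, contradicting monotonicity. So no rescaling took place.

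*Step 4: conclusion.* We have $a-b=\sqrt p\,(\nu^{-1}-\nu)$. If $p\le1/2$, then $\tau=\sqrt p\asymp a$, and (9) proves (A).

Let $p>1/2$, so that $\tau=\sqrt q$. We must improve (9) to $\nu=1+O(\delta)$. Apply Lemma 4 to $\tilde w$ at the argument $\tau y/\nu$. The factor $1/\tau$ cancels, and
$$w\langle y\rangle=e^{-vqU^2y^2/\nu^2}+O(\delta(1+|y|)^2).$$
Write $R(t)=f(t)-e^{-vt^2}$. By (5),
$$\mathbb E f(aZ)e^{-vqZ^2/\nu^2}\approx L_g(1)=\mathbb Ef(Z).$$
Since $a^2+q/\nu^2=\nu^{-2}$, this reads
$$(1+2v/\nu^2)^{-1/2}-(1+2v)^{-1/2}\approx\int R(t)\Big\{\phi(t)-\tfrac1a\phi\big(\tfrac ta\big)e^{-vqt^2/p}\Big\}dt,$$
where $\phi$ is the standard normal density.

As $a\in[1/4,2]$, the term in braces is at most $C(|a-1|+q)e^{-t^2/18}$ in absolute value. Also $|a-1|\le C(|\nu-1|+q)$, and Lemma 4 gives $\mathbb E|R(3Z)|\le C\delta/\tau$. Therefore
$$|\nu-1|\le C\delta+C(|\nu-1|+q)\,\delta/\tau .$$
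Here $q\le\tau$ and $\delta/\tau\le C/K$. For large $K$ we obtain $|\nu-1|\le C\delta$, which proves (A). ∎

## 4 Higher Dimensions

### 4.1 Reduction to Pairs

Let $Q,Q'$ be models with $\rho(P_Q,P_{Q'})\le\delta$, where $0<\delta\le c$. Primes mark quantities that belong to $Q'$. Put
$$\bar A=A\,\mathrm{diag}(\sigma_k),\qquad\bar A'=A'\,\mathrm{diag}(\sigma_k'),\qquad\bar M=\bar A'^{-1}\bar A,\qquad\bar N=\bar M^{-1}.$$
Fix $k,l$, and consider the pair $Y_1=(\bar A^{-1}X)_l$ and $Y_2=(\bar A'^{-1}X)_k$. Under $Q$, the variable $Y_1=\epsilon_l/\sigma_l$ is independent of $Y_2-\bar M_{kl}Y_1$. Under $Q'$, the variable $Y_2=\epsilon_k'/\sigma'_k$ is independent of $Y_1-\bar N_{lk}Y_2$.

We have $\big||\varphi|^2-|\varphi'|^2\big|\le2|\varphi-\varphi'|$, and the density of $U$ is at most a constant multiple of $\phi$. So (4) holds with $C\delta$ in place of $\delta$. **Theorem 1 therefore applies to every entry $(k,l)$**, with
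$$a=\bar M_{kl},\qquad b=\bar N_{lk},\qquad f=f_l,\qquad g=f_k',$$
and with constants that do not depend on $d$.

### 4.2 Reduction to Gaussian Errors

Let
$$J(\theta,\theta')=\tfrac12\,\mathrm{tr}\big(\Sigma_\theta^{-1}\Sigma_{\theta'}+\Sigma_{\theta'}^{-1}\Sigma_\theta\big)-d$$
be the sum of the two Kullback–Leibler divergences between $N(0,\Sigma_\theta)$ and $N(0,\Sigma_{\theta'})$. Near a Gaussian law, neither the coefficients nor the scales need be stably determined. The matrix $\Sigma_\theta$ nevertheless is.

**Theorem 2.** *Let $Q,Q'$ be any two models, acyclic or not, with $\rho(P_Q,P_{Q'})\le\delta\le c\,\kappa(Q)$. Then*
$$J\big(\theta(Q),\theta(Q')\big)\le Cd^2\delta^2/\kappa(Q)^2 .$$

*Proof.* We may assume $\delta>0$. Write $\kappa=\kappa(Q)\le1$. Since $\mathrm{tr}(\bar M\bar N)=d$,
$$J=\tfrac12\big(\|\bar M\|_F^2+\|\bar N\|_F^2\big)-d=\tfrac12\|\bar M-\bar N^T\|_F^2 .$$
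It suffices to show that $|a-b|\le C\delta/\kappa$ for each entry. This is immediate under (A). Under (B), convexity of $L_f$ in $t^2$ gives
$$\kappa\min\{|a^2-1|/3,\,1\}\le|L_f(a)-L_f(1)|\le C\delta .$$
Hence $|a^2-1|\le C\delta/\kappa\le1/2$, and $|a-b|=|a^2-ab|/|a|\le C\delta/\kappa$. ∎

**Remark.** The dependence on $\kappa$ cannot be removed here, even for $d=1$. If $\log\epsilon$ is uniform on $[0,m]$, then $\epsilon$ and $2\epsilon$ are within $(\log2)/m$ in total variation, while their scales differ by a factor of two.

As in Donoho and Liu (1991), we measure the difficulty of the Gaussian problem at $\theta$ by the modulus
$$\omega_\theta(t)=\sup\{|T(\theta')-T(\theta)|:\ \theta'\in\Theta,\ J(\theta,\theta')\le t\}.$$

**Theorem 3.** *Let $\Theta$ and $T$ be arbitrary, and let $\theta\in\Theta$ and $m\ge1$.*

*(i) Consider any region based on $m$ observations that has coverage at least $1-\alpha$ on $\Theta$ for centered Gaussian errors. Under $N(0,\Sigma_\theta)$, its diameter is at least $\omega_\theta(1/(4m))$ with probability at least $3/4-2\alpha$.*

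*(ii) Let the data follow any model $Q$ with $\theta(Q)=\theta$, and let $n\ge C_\alpha d^3m/\kappa(Q)^2$. With probability at least $1-\alpha$, the region $\mathcal R_n$ contains $T(\theta)$ and has diameter at most $2\,\omega_\theta(1/(4m))$.*

*Proof.* (i) Let $J(\theta,\theta')\le1/(4m)$. One of the two divergences between the sample laws is then at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So the region contains both $T(\theta)$ and $T(\theta')$ with probability at least $3/4-2\alpha$. Now let $\theta'$ approach the supremum.

(ii) On $\mathcal E$, (1) and Lemma 1 place every accepted model within $C_\alpha\sqrt{d/n}$ of $P_Q$. By Theorem 2, its parameter satisfies $J(\theta,\theta')\le1/(4m)$. ∎

The set $\Theta$ may encode equal scales within blocks, bounds on ratios of scales, strong faithfulness of $\Sigma_\theta$, or background knowledge about edges. The construction of $\mathcal R_n$ uses neither $m$ nor $\kappa$.

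### 4.3 Homoscedastic Errors

For homoscedastic models, acyclicity lets us eliminate $\kappa$.

**Proposition 2.** *Let $Q,Q'$ be homoscedastic models with $\rho(P_Q,P_{Q'})\le\delta\le c\,d^{-3/2}$. Then, for all $i,j$,*
$$|A'_{ji}-A_{ji}|\le C\|A_j\|\min\big\{d^{3/4}\delta^{1/2},\ d^{1/2}\delta/\Delta_i(Q)\big\}.$$
*The second term is read as infinite when $\Delta_i(Q)=0$.*

*Proof.* We may assume $\delta>0$. Put $\eta=\sqrt d\,\delta$ and $\zeta=\sqrt{d\eta}$. Both are small. Let $\sigma,\sigma'$ be the two common scales, and set
$$M=A'^{-1}A,\qquad N=M^{-1},\qquad u=Me_i-e_i,\qquad u'=Ne_i-e_i=-Nu .$$
Then $\bar M=(\sigma/\sigma')M$ and $A'_{ji}-A_{ji}=A_ju'$. Steps 1 to 3 show that
$$\|M\|,\|N\|\le2,\qquad\|u\|+\|u'\|\le C\zeta,\qquad|u_i|\le C\zeta\|u\|,\qquad|u_i'|\le C\zeta\|u'\|.\tag{10}$$
This gives the first bound. Since (10) is symmetric in $Q$ and $Q'$, we assume $\sigma\ge\sigma'$ while proving it.

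*Step 1: rows and columns.* Call an entry $(k,l)$ *rigid* if it satisfies (B). The products $\bar M_{kl}\bar N_{lk}$ sum to one along every row and every column. Consider a row or column of $\bar M$ with $n_0$ rigid entries, whose other entries have Euclidean norm $t$. By Theorem 1 and the Cauchy–Schwarz inequality,
$$1\ge n_0(1-C\delta)+t^2-C\eta t .$$
Hence either $n_0=0$ and $t^2\le1+C\eta$, or $n_0=1$ and $t^2\le C\eta$. Since $\sigma\ge\sigma'$, the same bounds hold for the corresponding entries of $M$.

*Step 2: every row of $M$ has squared norm at most $1+C_1\eta$.* Label the variables so that $B'$ is strictly lower triangular. For each initial segment $S$ we have $M_{SS}=(I-B')_{SS}A_{SS}$. All principal minors of $A$ equal one, because $B$ is acyclic. So $\det M_{SS}=1$. For $S=\{1,\dots,k-1\}$, the Schur complement formula then gives
$$M_{kk}=1+M_{kS}M_{SS}^{-1}M_{Sk}.\tag{11}$$

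We argue by induction on $k$. Suppose the claim holds for the rows in $S$, and let $t_m$ be the singular values of $M_{SS}$. We have $\sum\log t_m=0$ and $(t-1)^2\le t^2-1-2\log t$. Consequently
$$\sum_m(t_m-1)^2+\|M_{S,S^c}\|_F^2\le\sum_{l\in S}(\|M_l\|^2-1)\le C_1\zeta^2\le\tfrac14 .\tag{12}$$
In particular, $\|M_{SS}^{-1}\|\le2$ and $\|M_{Sk}\|\le1/2$.

If row $k$ has no rigid entry, Step 1 gives the claim. Otherwise let $(k,l)$ be its rigid entry.

- If $l<k$, then column $l$ of $M_{SS}$ has norm $O(\sqrt\eta)$. This contradicts $\|M_{SS}^{-1}\|\le2$.
- If $l>k$, then $M_{kk}$ and $M_{kS}$ are $O(\sqrt\eta)$. This contradicts (11).
- If $l=k$, then $M_{kS}$ and $M_{Sk}$ are $O(\sqrt\eta)$. By (11), $M_{kk}=1+O(\eta)$, so the row has squared norm $1+O(\eta)$.

These constants do not depend on $C_1$. The induction closes if we first take $C_1$ large and then take the constant $c$ in the statement small.

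*Step 3: proof of (10).* Applying (12) to the full index set shows that the singular values of $M$ lie in $[1/2,3/2]$ and that $\|MM^T-I\|\le C\zeta$.

Let $t$ be the norm of the off-diagonal part of row $i$. By (11) and (12) with $k=i$,
$$|u_i|=|M_{ii}-1|\le2t\min(C\zeta,\|u\|).$$
Thus $t^2\le1+C_1\eta-M_{ii}^2\le C\eta+C\zeta t$, and so $t\le C\zeta$. It follows that $|u_i|\le C\zeta\|u\|$ and $\|M^Te_i-e_i\|\le C\zeta$. The identity
$$u=M(e_i-M^Te_i)+(MM^T-I)e_i$$
gives $\|u\|\le C\zeta$, and $\|u'\|$ is within a factor of two of $\|u\|$. Finally, $N^Te_i-e_i=-N^T(M^Te_i-e_i)$ has norm $O(\zeta)$. Hence $|u_i'|=|(N^Te_i)^Tu|\le C\zeta\|u'\|$.

*Step 4: the second bound.* We now drop the assumption $\sigma\ge\sigma'$. By (10), it suffices to bound by $C\delta/\Delta_i(Q)$ all coordinates other than the $i$th, either of $u$ or of $u'$. Also by (10), each off-diagonal entry in row or column $i$ has $|ab|\le C\zeta\le1/2$. It therefore satisfies both parts of (A).

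If $\sigma'\le4\sigma$, then for $k\ne i$,
$$|u_k|\le4|\bar M_{ki}|\le C\delta/\Delta_i(Q).$$

If $\sigma'>4\sigma$, then $\bar N_{ii}\ge2$ and $\bar M_{ii}\le1/2$. So the entry $(i,i)$ is rigid, and $g=f_i'$ satisfies $L_g(2)\ge\lambda-C\delta\ge0.55$. Since $\mathbb Ee^{-4Z^2}=1/3$, we get $\mathbb E|g(2Z)-e^{-4Z^2}|\ge0.2$. The event $|Z|>2$ contributes less than $0.05$, and on $[-4,4]$ the density of $2Z$ is at most $C\phi$. Hence $\Delta(g)\ge c$. Applying (A) to the entries $(i,l)$ with $l\ne i$ gives
$$|u_l'|\le|\bar N_{li}|\le C\delta\le C\delta/\Delta_i(Q).\qquad∎$$

**Theorem 4.** *Let $\mathcal Q$ be the class of all homoscedastic models, and let $T=\mathcal C(i\to j)$. Then $\mathcal R_n$ has coverage at least $1-\alpha$ for every $n$. If $n\ge C_\alpha d^4$, then under every $Q\in\mathcal Q$, with probability at least $1-\alpha$, it contains the true effect and*
$$\operatorname{diam}\mathcal R_n\le C_\alpha\,d\,\|A_j\|\,\min\Big\{n^{-1/4},\ \frac1{\Delta_i(Q)\sqrt n}\Big\}.$$

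*Proof.* On $\mathcal E$, combine (1), Lemma 1 and Proposition 2, with $\delta=C_\alpha\sqrt{d/n}$. ∎

The factor $\|A_j\|=(\Sigma_\theta)_{jj}^{1/2}/\sigma$ is the standardization of the outcome mentioned in the introduction. For Gaussian errors it is the standard deviation of $X_j$ in units of the error scale.

**Remark.** Two of the regions of Strieder et al. (2021) were empty on real data. The region $\mathcal R_n$ is never empty. For an arbitrary sampling law $P$, it contains on $\mathcal E$ the effect of every $\rho$-nearest model. Moreover, Proposition 2 compares each accepted effect with that of any homoscedastic $Q$, provided $\delta=2\rho(P,P_Q)+4r_n$ is at most $c\,d^{-3/2}$. This covers small amounts of arbitrary contamination.

### 4.4 Optimality

The rate $n^{-1/4}$ reflects the tangency of the two bivariate Gaussian models; see Evans (2020) for the general role of tangency. The following two-point argument is standard. We recall a similar trade-off from recent work on orienting a single light-tailed pair, although we cannot supply a reference, and we claim no priority for this lower bound.

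**Theorem 5.** *Let $d\ge2$, $i\ne j$, $n\ge1$ and $0\le\Delta\le c$. There is an acyclic model $Q$ with identically distributed errors, $\Delta_i(Q)\ge\Delta$ and $\|A_j\|\le2$, for which the following holds. Every region for $\mathcal C(i\to j)$ that has coverage at least $1-\alpha$ in all acyclic models with this error law has diameter at least*
$$c\min\{n^{-1/4},(\Delta\sqrt n)^{-1}\}$$
*with $Q$-probability at least $3/4-2\alpha$.*

*Proof.* For $0\le\vartheta\le1/6$, take the error density $\phi(x)\{1+\vartheta(\sqrt e\cos x-1)\}$. Its characteristic function is $e^{-t^2/2}\{1+\vartheta(\cosh t-1)\}$. By the implicit function theorem, its scale is $1+s_1\vartheta+O(\vartheta^2)$ for some constant $s_1$. Uniformly on $[0,1]$,
$$f_i(t)-e^{-t^2}=2\vartheta e^{-t^2}(\cosh t-1+s_1t^2)+O(\vartheta^2).$$
The leading term does not vanish identically. So we can achieve $\Delta_i\ge\Delta$ with $\vartheta=C\Delta$.

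Let $Q$ have the single edge $i\to j$ and $Q'$ the single edge $j\to i$, both with coefficient $\beta\in(0,1]$. Their effects are $\beta$ and $0$. In each model, the density of $(X_i,X_j)$ at $(x,y)$ is a Gaussian density times a factor in $[1/4,9/4]$. The two factors differ by at most $C\vartheta\beta(|x|+|y|)$. The log ratio of the Gaussian densities is $\beta^2(y^2-x^2)/2$, so their divergence is $\beta^4/2$.

The squared Hellinger distance between $P_Q$ and $P_{Q'}$ is therefore at most $C(\beta^4+\vartheta^2\beta^2)$. For $\beta=c\min\{n^{-1/4},(\Delta\sqrt n)^{-1}\}$, the two sample laws are within $1/4$ in total variation. The region then contains both $0$ and $\beta$ with the stated probability. ∎

## 5 Conclusion

Once assumptions on error variances are restated in terms of a robust scale, confidence statements in linear causal discovery need neither Gaussianity nor moments. For general restrictions, the cost is a factor of at most $C_\alpha d^3/\kappa^2$ in sample size. For acyclic models with a common scale and fixed $d$, Gaussian errors are least favorable in rate, and a single region adapts to non-Gaussianity of the treatment's error.

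Three limitations remain. We do not claim that the powers of $d$ are optimal. We have treated one particular scale, although this choice is immaterial when the errors are identically distributed and the scale exists. Finally, $\mathcal R_n$ is defined by an optimization over all error distributions, and we leave open whether its guarantees can be attained in polynomial time.
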